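# A Short Proof of the First-Derivative Rule for Transformed Density Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection builds hat and squeeze functions from tangents and secants of a transformed density. Hörmann and Leydold showed that, on a bounded interval with at most one inflection point, the right lines can be selected from the values of the function and its first derivative at three points. We give a short and self-contained proof of this theorem. It rests on one inequality for concave-convex functions, which supplies the bounds and also serves as a test for the shape of the graph. No second derivative is needed. We cover all functions that satisfy the original conditions and have the derivatives used by the rule, provided that no corner joins two straight pieces. At such corners the original statement can fail. We also prove the accompanying rule for splitting intervals, with a correction for equal derivatives.

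**Key words:** non-uniform random variate generation, transformed density rejection, inflection point, concave-convex function

## 1 Introduction

Stochastic simulation often requires draws from a density $f$ for which no special generator is at hand. Rejection sampling produces such draws from a *hat* $h\ge f$, and a *squeeze* $s\le f$ saves evaluations of $f$. The output is exact only if these inequalities hold everywhere. An automatic generator must therefore infer global bounds from a few function values.

Devroye [5] obtained such bounds for log-concave densities, and Gilks and Wild [7] built them adaptively from tangents and secants of $\log f$. Hörmann [8] replaced the logarithm by other increasing transformations $T$ and worked with $g=T\circ f$. Evans and Swartz [6] also admitted intervals where $g$ is convex, which requires the position of the inflection points.

Botts [2] and Botts, Hörmann and Leydold [3] only need a partition with at most one inflection point per interval. In [3] the intervals are sorted into eight types with the help of $g''$, and each type has its own hat and squeeze. Hörmann and Leydold [9, Thm. 2] then showed that $g$ and $g'$ suffice for finding the type, if necessary after one split. Their proof is the only one we know. It imports the classification from [3], collects five facts on convex functions, and derives signs of $g''$ from the position of the extremum of $g'$.

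In this note we prove both the classification and the theorem of [9] from a single inequality (Lemma 1). The inequality itself is not new. It condenses the bounds of [3], and envelopes of this kind are familiar in global optimization, see Liberti and Pantelides [10] and Carrasco and Muñoz [4]. Its proof is a standard argument, a variant of which appears in [1, Lemma 4.3]. Our contribution is to let it drive the decision rule as well. Each test that identifies a type simply contradicts the opposite shape, and the one undecided case is settled by the same inequality on a subinterval. We assume that $g$ changes at most once between concave and convex, together with a mild condition on ties. Both follow from the conditions of [9] unless a corner joins two straight pieces.

Section 2 contains the inequality and the classification. Section 3 proves the main theorem and the splitting rule. In Section 4 we derive our assumptions from those of [9] and show by examples that the restrictions cannot be dropped.

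## 2 Hat and Squeeze on Intervals with One Inflection Point

Let $g$ be continuous on a bounded interval $[b_l,b_r]$, with finite one-sided derivatives at the boundary points. We write $t_l$ and $t_r$ for the tangents at these points, $r$ for the secant and $R$ for its slope. Our basic assumption is the following.

**(S)** For some $y\in[b_l,b_r]$, $g$ is concave on one of $[b_l,y]$ and $[y,b_r]$ and convex on the other.

We say that $g$ has *shape (a)* if it is concave on $[b_l,y]$ and convex on $[y,b_r]$ for some *interior* point $y$. It has *shape (b)* if $-g$ has shape (a). Under (S), $g$ has one of these shapes or is concave or convex. An affine function has all four properties.

We use one textbook fact, together with its counterpart for convex functions.

**(F)** If $g$ is concave on $[c,d]$, its graph lies above the secant and below the tangents there, and $g'(c)\ge\frac{g(d)-g(c)}{d-c}\ge g'(d)$. In particular, $g'(c)\le g'(d)$ forces $g$ to be affine on $[c,d]$.

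Each of $t_l$ and $t_r$ meets $r$ at a boundary point. Hence on $[b_l,b_r]$

$$
t_l\ge r\iff g'(b_l)\ge R,\qquad t_r\ge r\iff g'(b_r)\le R, \tag{1}
$$

and the same holds with all inequalities reversed. At least one of four cases occurs:

- *Case 1:* $g'(b_l),\,g'(b_r)\ge R$.
- *Case 2:* $g'(b_l),\,g'(b_r)\le R$.
- *Case 3:* $g'(b_l)\ge R\ge g'(b_r)$.
- *Case 4:* $g'(b_l)\le R\le g'(b_r)$.

**Lemma 1** *If $g$ is concave on $[b_l,y]$ and convex on $[y,b_r]$ for some $y\in[b_l,b_r]$, then*

$$
\min\{t_r,r\}\le g\le\max\{t_l,r\}\quad\text{on }[b_l,b_r]. \tag{2}
$$

*Proof* By (1), $\ell=\max\{t_l,r\}$ is a single line. On $[b_l,y]$ concavity gives $g\le t_l\le\ell$. On $[y,b_r]$ the function $g-\ell$ is convex and non-positive at both ends, hence non-positive throughout. The lower bound is the upper bound for $x\mapsto-g(-x)$. $\square$

A *type* is a combination of a case and a shape, as listed in Table 1.

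**Table 1** The eight types and their bounds

| Type | Case | Shape | Squeeze and hat |
|---|---|---|---|
| Ia | 1 | (a) | $t_r\le g\le t_l$ |
| IIa | 3 | (a) | $r\le g\le t_l$ |
| IIIa | 4 | (a) | $t_r\le g\le r$ |
| Ib | 2 | (b) | $t_l\le g\le t_r$ |
| IIb | 3 | (b) | $r\le g\le t_r$ |
| IIIb | 4 | (b) | $t_l\le g\le r$ |
| IVa | 3 | concave | $r\le g\le t_l,t_r$ |
| IVb | 4 | convex | $t_l,t_r\le g\le r$ |

**Theorem 1** ([3], as restated in [9, Thm. 1]) *Under (S) the interval has one of the types of Table 1. For each type the listed bounds hold.*

*Proof* For shape (a), the first three rows are (2) with the minimum and maximum evaluated by (1). In Case 2 both bounds in (2) equal $r$, so $g$ is affine and Case 1 holds too. For shape (b) pass to $-g$. The last two rows are (F). $\square$

*Remark 1* In [9] the shape is recorded by signs of $g''$. These can be read off from Table 1 whenever the second derivatives exist. Shape (a) gives $g''(b_l)\le0\le g''(b_r)$, and shape (b) gives the reverse. Both values are $\le0$ for type IVa and $\ge0$ for type IVb.

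*Remark 2* We write X/Y for "type X or type Y". Such a combined type has the properties common to its two rows:

- IIa/IVa: Case 3, $g''(b_l)\le0$, and $r\le g\le t_l$.
- IIb/IVa: Case 3, $g''(b_r)\le0$, and $r\le g\le t_r$.
- IIIa/IVb: Case 4, $g''(b_r)\ge0$, and $t_r\le g\le r$.
- IIIb/IVb: Case 4, $g''(b_l)\ge0$, and $t_l\le g\le r$.

This is Table 4 of [9].

## 3 Determine Types from First Derivatives

### 3.1 Intervals of the Starting Partition

Fix an interior point $p$ at which $g'(p)$ exists. An infinite value is allowed. As the rule uses weak inequalities, we need a condition on ties.

**(T)** If $g$ is affine on $[b_l,p]$ or on $[p,b_r]$, then $g$ is concave or convex on $[b_l,b_r]$.

This holds trivially when $g'(p)$ differs from $g'(b_l)$ and $g'(b_r)$. We single out two subcases:

- *Case 3.3:* Case 3 holds and $g'(b_l)\ge g'(p)\ge g'(b_r)$.
- *Case 4.3:* Case 4 holds and $g'(b_l)\le g'(p)\le g'(b_r)$.

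Table 2 is Table 3 of [9] with the same case numbers. We have arranged it so that replacing $g$ by $-g$ exchanges its two halves.

**Table 2** The decision rule. An entry X + Y gives the types of $[b_l,p]$ and $[p,b_r]$

| Case | Condition | Type | Case | Condition | Type |
|---|---|---|---|---|---|
| 1 | Case 1 | Ia | 2 | Case 2 | Ib |
| 3.1 | Case 3, $g'(p)\le g'(b_r)$ | IIa | 4.2 | Case 4, $g'(p)\ge g'(b_r)$ | IIIb |
| 4.1 | Case 4, $g'(p)\le g'(b_l)$ | IIIa | 3.2 | Case 3, $g'(p)\ge g'(b_l)$ | IIb |
| 3.3.2 | Case 3.3, $g(p)>t_r(p)$ | IIa | 4.3.2 | Case 4.3, $g(p)<t_r(p)$ | IIIb |
| 4.3.1 | Case 4.3, $g(p)<t_l(p)$ | IIIa | 3.3.1 | Case 3.3, $g(p)>t_l(p)$ | IIb |
| 3.3.3 | Case 3.3, $g(p)\le t_l(p),t_r(p)$ | IIb/IVa + IIa/IVa | 4.3.3 | Case 4.3, $g(p)\ge t_l(p),t_r(p)$ | IIIa/IVb + IIIb/IVb |

**Theorem 2** ([9, Thm. 2]) *Assume (S) and (T). Then at least one case of Table 2 occurs, and every case that occurs gives a correct type.*

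*Proof* The conditions are exhaustive by construction. By symmetry it suffices to treat the left half.

*The first five rows.* Here we only have to show that $g$ has shape (a). Suppose it does not. By (S), $g$ is then convex on $[b_l,y]$ and concave on $[y,b_r]$ for some $y\in[b_l,b_r]$. Lemma 1 for $-g$ gives

$$
\min\{t_l,r\}\le g\le\max\{t_r,r\}. \tag{3}
$$

- In Case 1 both bounds equal $r$, so $g$ is affine and has shape (a).
- In Case 3.3.2 the upper bound is $t_r$, and it fails at $p$.
- In Case 4.3.1 the lower bound is $t_l$, and it fails at $p$.
- In Cases 3.1 and 4.1 we have $g'(p)\le g'(b_l),g'(b_r)$. Now $g$ is convex on $[b_l,p]$ or concave on $[p,b_r]$, so by (F) it is affine on that piece. By (T) it is concave or convex on the whole interval. Then (F) makes it affine on $[p,b_r]$ or on $[b_l,p]$, respectively, and it has shape (a) with separating point $p$.

Each case ends in a contradiction.

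*Case 3.3.3.* If $g$ is concave, both subintervals have type IVa. If $g$ is convex, it is affine by (F) and the same holds. Otherwise $g$ has shape (a) or (b). The reflection $x\mapsto-x$ exchanges these shapes and preserves both the case and its conclusion. So let $g$ have shape (a) with separating point $y$.

If $p\ge y$, then $g'(p)\ge g'(b_r)$ makes $g$ affine on $[p,b_r]$, contrary to (T). Hence $p<y$. Thus $[b_l,p]$ has type IVa, and $g$ has shape (a) on $[p,b_r]$. Let $r_1$ be the secant on $[p,b_r]$ and $R_1$ its slope. The condition $g(p)\le t_r(p)$ says that $R_1\ge g'(b_r)$, so Lemma 1 gives $g\ge r_1$ on $[p,b_r]$. Equality holds at $p$, whence $g'(p)\ge R_1$. Therefore $[p,b_r]$ has type IIa. $\square$

### 3.2 Refined Intervals

When an interval of known type is split, [9] compares $g'$ at two interior points $c<c_\delta$. All these comparisons reduce to one statement.

**Theorem 3** *Let $g$ be as in Lemma 1 and differentiable at $c$ and $c_\delta$, where $b_l<c<c_\delta<b_r$. Whenever the second derivatives in question exist, the following holds.*

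(i) *If $g'(c)\le g'(c_\delta)$, then $g''(c_\delta)\ge0$. If $g'(c)<g'(c_\delta)$, then also $g''(b_r)\ge0$.*

(ii) *If $g'(c)\ge g'(c_\delta)$, then $g''(c)\le0$. If $g'(c)>g'(c_\delta)$, then also $g''(b_l)\le0$.*

*Proof* Let $g'(c)\le g'(c_\delta)$. If $y<c_\delta$, then $g$ is convex near $c_\delta$ and near $b_r$. Otherwise $g$ is concave on $[c,c_\delta]$ and thus affine there by (F), so that $g'(c)=g'(c_\delta)$ and $g''(c_\delta)=0$. This proves (i), and (ii) is (i) for $x\mapsto-g(-x)$. $\square$

*Remark 3* Apply Theorem 3 to $g$ for types Ia, IIa, IIIa, IIa/IVa and IIIa/IVb, and to $-g$ for types Ib, IIb, IIIb, IIIb/IVb and IIb/IVa. Types IVa and IVb need no test. This yields [9, Thm. 3], with one correction. For a combined type, the unknown sign at a boundary point may only be inferred from a *strict* inequality, see Example 2.

## 4 The Conditions

On a bounded interval the assumptions of [9] are as follows.

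**(C1)** $g$ is continuous, and it is $C^2$ outside a finite set $E$.

**(C2)** Near each point of $E$, either $g'$ is monotone or $g''$ changes sign (that is, takes both positive and negative values in every neighborhood).

**(C3a)** The closure $A$ of $\{g''\le0\}$ and the closure $B$ of $\{g''\ge0\}$ are intervals or empty.

In [9] a separating point as in (S) is noted, without proof, to be a consequence of these conditions. We supply the argument.

**Proposition 1** *Assume (C1), (C2) and (C3a), and that no corner of $g$ joins two straight pieces. (The latter is automatic for differentiable $g$.) Then (S) holds, and (T) holds for every $p$.*

*Proof* By continuity $g''\le0$ on $A\setminus E$. At a point of $E$ interior to $A$ there is thus no sign change, and $g'$ is monotone nearby. If it is non-decreasing there, it is constant on either side, and the two constants agree by assumption. So $g'$ never jumps upward inside $A$, and $g$ is concave on $A$. Likewise $g$ is convex on $B$.

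If $A$ or $B$ is the whole interval, we are done. Otherwise these two closed intervals, which cover $[b_l,b_r]$, contain one boundary point each and have a common point $y$. This gives (S). No boundary point lies in $A\cap B$, so $g$ is not affine near either of them. This gives (T). $\square$

*Example 1* Neither (T) nor the assumption on corners can be dropped. Let $g$ be the polygon through $(0,0)$, $(1,1)$, $(2,3)$ and $(4,3)$. It satisfies (C1), (C2), (C3a) and (S). For $p=3$ we have
$$g'(0)=1\ge R=\tfrac34\ge0=g'(4)=g'(p).$$
Case 3.1 would make $t_l$ a hat, but $g(2)=3>2=t_l(2)$. So [9, Thm. 2], read literally, fails for this function.

*Example 2* The strict inequalities in Theorem 3 are needed even for $C^2$ functions. The function $g(x)=-(\max\{|x|-1,0\})^3$ on $[-2,2]$ is concave and satisfies (C1), (C2) and (C3a). In particular it has type IIa/IVa. For $c=0$ and $c_\delta=\tfrac12$ the derivatives are equal, and Table 5 of [9] would give $g''(2)\ge0$. However, $g''(2)=-6$.

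## 5 Conclusions

For a function that changes at most once between concave and convex, inequality (2) yields all hats and squeezes of the eight interval types. Under the tie condition (T), the same inequality and the monotonicity of slopes also prove the decision rule of [9]. Neither second derivatives nor the earlier classification are required. Our assumptions follow from the original ones except at corners between straight pieces, where the rule can fail.
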